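# FORECAST BUDGETS FOR NON-HOMOGENEOUS MARKOV DECISION PROCESSES: A SQUARE ROOT LAW WITHOUT DISCOUNTING OR ERGODICITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study non-homogeneous Markov decision processes with n states and known transition probabilities. The rewards are fixed in advance within known intervals and must be forecast. The decision-maker may hold forecasts of at most F future stages at a time, but may choose these stages at random and at any distance. For each fixed n ≥ 2 we show that the minimax expected loss against perfect foresight, as a fraction of the total reward uncertainty, is $F^{-1/2+o(1)}$. The upper bound is independent of the horizon and needs no discounting, ergodicity or reachability. With F consecutive forecasts the worst case fraction is at least 1/4, however large F is.

---

A decision-maker who faces a non-homogeneous Markov decision process needs data for every future period and can afford to forecast only a few. The usual remedy is to forecast the next F periods, solve the resulting finite problem, implement its first decision and roll forward.

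This remedy works when the present has little influence on the distant future. Bean and Smith [1984] obtain that property from discounting. Hopp, Bean and Smith [1987] obtain it from weak ergodicity as well, and identify *diminishing influence* as the common cause of forecast horizons. They also give a four state example, without diminishing influence, in which the finite horizon optima converge to a strategy that is not average optimal.

Later guarantees also rest on structural assumptions. Alden and Smith [1992] bound the rolling horizon error using discounting and ergodicity. Cheevaprawatdomrong, Schochetman, Smith and Garcia [2007] use monotonicity, and Wachs, Schochetman and Smith [2011] use reachability. Zhang, Nakahira and Qu [2025] prove that the loss decays geometrically in F under a multistage ergodicity condition. They show that without the condition the loss can be proportional to the horizon for every F.

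It may therefore seem that a bounded amount of forecasting can succeed only when influence diminishes. We show that, when the transition probabilities are known, the obstacle is instead the convention of forecasting *consecutive* periods. We replace the forecast horizon by a *forecast budget*, which limits the number of future periods that have been forecast but not their dates. For every process with n states, a budget of $\epsilon^{-2-o(1)}$ is enough to come within a fraction ε of the total reward uncertainty of the optimal expected reward. Decisions may be irreversible, and the process may mix at any rate or not at all. The exponent 2 is already necessary for a single irrevocable choice between two reward streams.

The closest results come from property testing. Newman [2002] tests whether a string is accepted by a known oblivious read-once branching program of width n, using $(2^n/\epsilon)^{O(n)}$ queries. Amir, Goldreich and Rothblum [2025] approximate the distance to the set of accepted strings. In our terms they estimate the value of a deterministic problem with rewards 0 and 1. From this work we take the plan of cutting time into blocks and inducting on the width. Here the transitions are stochastic, the exponent is optimal for every n, and the process must be controlled as well as evaluated.

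Three other ideas are borrowed. Lemma 7 is a form of multilevel Monte Carlo (Heinrich [2001], Giles [2008]). Refining around a coarse estimate, as in Theorem 9, is familiar from variance reduced value iteration (Sidford, Wang, Wu and Ye [2018]). Lemma 5 is a martingale crossing argument of the kind used in the decomposition theory of uncontrolled non-homogeneous chains (Blackwell [1945], Sonin [1996]).

Section one formulates the problem and states the main results. Section two shows that wherever influence fails to diminish, a state can be deleted. Section three uses this to prove the upper bounds. Section four treats infinite horizons and noisy forecasts. The lower bounds are in the appendix.

## 1. Problem Formulation

### 1.1 Notation

In each stage $k=0,\ldots,N-1$ the process occupies a state $X_k\in\{1,\ldots,n\}$. In state i the decision-maker selects an action a from a finite nonempty set, earns $r_k^i(a)$, and moves to state j with probability $p_k^{ij}(a)$. A terminal reward $g(X_N)$ is paid at the end. Rewards are present values, so any sequence of discount factors is allowed.

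The *Bellman operator* of stage k is

$$(T_kv)(i)=\max_a\Big\{r_k^i(a)+\sum_jp_k^{ij}(a)v(j)\Big\},\qquad v\in\Re^n .$$

For an interval of stages $J=[s,t)$ write $T_J=T_{s,t}=T_sT_{s+1}\cdots T_{t-1}$. This is again a Bellman operator, whose actions are the strategies on J. The vector of optimal values is $T_{0,N}g$.

Let e be the vector of ones, $\|v\|=\max_i|v(i)|$, and $\mathrm{sp}(v)=\max_iv(i)-\min_iv(i)$. A Bellman operator is monotone and satisfies $T(v+ce)=Tv+ce$. Consequently

$$\|Tv-Tu\|\le\|v-u\|,\qquad \mathrm{sp}(Tv-Tu)\le \mathrm{sp}(v-u).$$

### 1.2 Forecast Budgets

The decision-maker knows N, g, the action sets and the transition probabilities. Also known are *nominal rewards* $b_k^i(a)$ and *weights* $w_k>0$ such that

$$b_k^i(a)\le r_k^i(a)\le b_k^i(a)+w_k .$$

These known data constitute a *problem*. No bound is placed on the nominal rewards. The true rewards are arbitrary within their intervals, and are fixed before the process starts.

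Write $w(J)=w(s,t)=\sum_{s\le k<t}w_k$. The *total reward uncertainty* is $W=w(0,N)$. For example, W = N if all that is known is that rewards lie in [0,1]. The *nominal strategy*, which is optimal for the nominal rewards, loses at most W.

A *forecast* of stage k reveals all the rewards of that stage.

**Definition:** A *rolling procedure* observes the state in each stage, forecasts some stages, and then selects an action. Its choices may be random and may depend on everything observed so far. It has *budget* F if, at every moment, at most F of the stages not yet completed have been forecast. Its *loss* is the supremum, over initial states i and true rewards, of the amount by which its expected total reward falls below $(T_{0,N}g)(i)$.

A rolling horizon of length F is one procedure with budget F. Define

$$L_n(F)=\sup_{\text{problems with } n \text{ states}}\ \ \inf_{\text{procedures with budget } F}\ \frac{\text{loss}}{W}.$$

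**Theorem 1:** For each n ≥ 2 and γ > 0 there is a constant C(n,γ) such that, for all F ≥ 1,

$$\frac{1}{32\sqrt F}\le L_n(F)\le C(n,\gamma)\,F^{-1/2+\gamma}.$$

From now on $0<\epsilon\le1$. The symbol $\epsilon^{-o(1)}$ denotes a quantity that is at most $C(n,\gamma)\epsilon^{-\gamma}$ for every γ > 0, uniformly over problems. The main step toward Theorem 1 is the following.

**Theorem 2:** For every problem with n states, a randomized algorithm using $\epsilon^{-2-o(1)}$ forecasts in total produces a vector $\hat V$ with $E\|\hat V-T_{0,N}g\|\le\epsilon W$.

## 2. Diminishing and Persistent Influence

Our recursion will treat whole blocks of stages as single stages whose operators can only be approximated. We therefore work in a more general setting.

**Definition:** A *system* of dimension n is a sequence of Bellman operators $T_0,\ldots,T_{N-1}$ on $\Re^n$ with known weights $w_k>0$. An algorithm has access to the operators only through calls. The *call* $(k,v,\delta)$ returns a vector within δ of $T_kv$ in norm. The error may depend arbitrarily on the past. The call is *free* if $\delta\ge w_k$, and otherwise it *costs* $(w_k/\delta)^2$. The *load* of an algorithm is the largest number of calls, free or not, that it makes to any one stage.

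In a problem of Section 1, a free call can be answered from the nominal rewards. Any other call costs more than 1 and can be answered with one forecast. Hence the total cost bounds the number of forecasts.

A *sweep* from a vector $y_t$ at time t computes $y_{t-1},y_{t-2},\ldots$, where $y_k$ is the answer to the free call $(k,y_{k+1},w_k)$. It satisfies

$$\|y_k-T_{k,t}y_t\|\le w(k,t).\tag{1}$$

Throughout this section n ≥ 2.

### 2.1 Blocks and Sections

**Definition:** An interval I is *persistent*, with *center* u and *radius* R > 0, if $w(I)\le R/100$ and a vector u′ is known such that

$$0\le u'-u\le Re,\qquad \mathrm{sp}(T_Iu'-T_Iu)\ge0.46R .$$

**Lemma 3:** At no cost and with load at most $11^n$, the stages can be divided into consecutive *blocks* $I_1,\ldots,I_m$, with a center $u_l$ and a radius $R_l>0$ attached to the right end of $I_l$. The centers lie on a single sweep from $u_m=g$, and:

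(a) If $l\ge2$ and $\mathrm{sp}(v-u_l)\le R_l$, then $\mathrm{sp}(T_{I_l}v-u_{l-1})\le R_{l-1}$.

(b) After its first stage is removed, $I_l$ is empty or persistent with center $u_l$ and radius $R_l$.

(c) $\sum_lR_l\le309W$.

**Proof:** Work backward from time N, starting with center g and radius W. Suppose time t has been reached with center u and radius R. For each $\theta\in\{0,0.1,\ldots,1\}^n$ run a sweep $y^\theta$ from $u+R\theta$. Stop at the largest s < t for which one of the following holds:

(i) $w(s,t)>R/100$;

(ii) $\mathrm{sp}(y_s^\theta-y_s^0)<R/2$ for all θ;

(iii) s = 0.

Make [s,t) a block. If s > 0, continue from s with center $y_s^0$. The new radius R′ is $R+2w(s,t)$ if (i) holds, and 2R/3 otherwise.

When (i) holds, (a) follows from (1). Otherwise (ii) holds and $w(s,t)\le R/100$. Given v, add a constant so that $0\le v-u\le Re$, and choose θ with $\|v-u-R\theta\|\le0.05R$. By (1), $\|T_{s,t}v-y_s^\theta\|\le0.06R$. Thus $\mathrm{sp}(T_{s,t}v-y_s^0)\le0.62R\le R'$, which proves (a).

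If s + 1 < t, the construction did not stop at s + 1. Hence $w(s+1,t)\le R/100$, and $\mathrm{sp}(y_{s+1}^\theta-y_{s+1}^0)\ge R/2$ for some θ. By (1), the span of the corresponding exact difference is smaller by at most 0.04R. This proves (b) with $u'=u+R\theta$.

In both cases $R'\le2R/3+102\,w(s,t)$. Summing gives $\sum R_l\le W+\frac23\sum R_l+102W$, which is (c). ∎

**Lemma 4:** For any integer K ≥ 1, the blocks can be grouped into consecutive *sections* $S_0,\ldots,S_q$ of at most K blocks each, with the following property. Let $c_j$ be the center at the right end of $S_j$. For j ≥ 1 let $y_j$ be the first component of $T_{S_j}c_j-c_{j-1}$. Then $|y_j|\le w(S_j)$, and

$$\sum_{j\ge1}\|T_{S_j}c_j-c_{j-1}-y_je\|\le309W/K,\tag{2}$$

$$\Big\|T_{0,N}g-T_{S_0}c_0-\sum_{j\ge1}y_je\Big\|\le309W/K.\tag{3}$$

**Proof:** Choose the residue class modulo K over which the sum of the $R_l$ is least. Cut after each block $I_l$, l < m, in this class. By Lemma 3(a), the j-th term of (2) is at most the radius at the left end of $S_j$. Lemma 3(c) now gives (2). Applying the section operators from right to left gives (3). The bound on $y_j$ is (1). ∎

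### 2.2 Forbidden States

The long horizon has now been reduced to a sum over sections. It remains to deal with persistent intervals, which may contain any number of stages. In such an interval the future affects different states very differently. We show that an optimal strategy can seldom move between such states.

For an interval J = [s,t), a choice of *forbidden states* assigns to each initial state i a sequence of states $d_k^i$, $s\le k\le t$, with $d_s^i\ne i$. A trajectory *strays* in J if $X_k=d_k^{X_s}$ for some $s<k\le t$.

**Lemma 5:** Let I be persistent with center u, radius R and right end $\bar t$. Two sweeps determine forbidden states for all subintervals of I, with the following property. Suppose that $[s,t)\subseteq I$ and

$$\mathrm{sp}(v-T_{t,\bar t}\,u)\le2R .$$

Fix any family of disjoint subintervals of [s,t). Under a strategy optimal on [s,t) for the terminal reward v, from any initial state, the expected number of these subintervals in which the trajectory strays is at most 320.

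**Proof:** Put $V_k=T_{k,\bar t}\,u$ and $H_k=T_{k,\bar t}\,u'-V_k$. Then $0\le H_k\le Re$. Since $\mathrm{sp}(H_k)$ is nondecreasing in k, it is at least 0.46R throughout. Sweeps from u and u′ give vectors $\hat H_k$ within 0.02R of $H_k$.

For a subinterval beginning at time σ, let $d_k^i$ be a state j that maximizes $|\hat H_k(j)-\hat H_\sigma(i)|$. Some j has $|H_k(j)-H_\sigma(i)|\ge0.23R$, so

$$|H_k(d_k^i)-H_\sigma(i)|\ge0.23R-0.08R>R/8.\tag{4}$$

In particular $d_\sigma^i\ne i$.

Now follow the optimal strategy from $X_s=i$. Let $r_k$ be the reward earned in stage k and let $\mathcal F_k$ be the history. Define $h_k=H_k(X_k)$ and

$$\ell_k=V_k(X_k)-r_k-E[V_{k+1}(X_{k+1})\mid\mathcal F_k]\ge0 .$$

The optimality equations for $V_k+H_k$ give $E[h_{k+1}\mid\mathcal F_k]\le h_k+\ell_k$. Moreover,

$$E\sum_{s\le k<t}\ell_k=(T_{s,t}V_t-T_{s,t}v)(i)+E\,(v-V_t)(X_t)\le\mathrm{sp}(v-V_t)\le2R .$$

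Let $\phi(h)=2h-h^2/R$. On [0,R] we have $0\le\phi\le R$ and $0\le\phi'\le2$. For stopping times σ ≤ τ with values in [s,t],

$$\frac{E(h_\tau-h_\sigma)^2}{R}=E\big[\phi(h_\sigma)-\phi(h_\tau)+\phi'(h_\sigma)(h_\tau-h_\sigma)\big]\le E\Big[\phi(h_\sigma)-\phi(h_\tau)+2\sum_{\sigma\le k<\tau}\ell_k\Big].$$

Along any nondecreasing sequence of stopping times, the expected sum of the squared increments of h is therefore at most $5R^2$.

Take the sequence that lists, for each subinterval in turn, its left end and then the first time of straying in it, or its right end if there is none. By (4), each subinterval in which the trajectory strays contributes at least $R^2/64$. The expected number is at most 5 · 64. ∎

### 2.3 Deleting a State

Let J = [s,t) have forbidden states. Define $(T_J^\beta v)(i)$ as the optimal expected reward on J from state i, with terminal reward v, when a penalty β is charged once if the trajectory strays. The operator $T_J^\beta$ is monotone and commutes with the addition of constants.

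Fix i and v. Write $d_k=d_k^i$ and $V_k=T_{k,t}v$. Suppose we know Δ > 0 and vectors $z_k$ with

$$z_k\le V_k\le z_k+\Delta e,\qquad s\le k\le t.\tag{5}$$

A vector y indexed by the states other than $d_k$ is extended to $Z_ky\in\Re^n$ by setting

$$(Z_ky)(d_k)=z_k(d_k)-\Delta+\max_{j\ne d_k}\{y(j)-z_k(j)\}.$$

Let $T_k'y$ be $T_kZ_{k+1}y$ with component $d_k$ removed. This is a Bellman operator of dimension n − 1. Its actions are pairs (a,j), with the following meaning. Action a is taken, and if it leads to $d_{k+1}$, the process is moved to j and is paid $z_{k+1}(d_{k+1})-z_{k+1}(j)-\Delta$.

The operators $T_k'$, with the weights $w_k$, form the *reduced system*. A call to it is answered by one call of the same cost to the original system. Let $U_k$ be its optimal values when the terminal reward is v with component $d_t$ removed.

**Lemma 6:** Under (5):

(a) $(Z_kU_k)(d_k)\le z_k(d_k)$ for $s\le k\le t$.

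(b) $(T_J^{3\Delta}v)(i)\le\max\{U_s(i),z_s(i)\}\le(T_Jv)(i)$.

**Proof:** Suppose $U_k\le V_k$ off $d_k$, as is true for k = t. Then (5) gives $(Z_kU_k)(d_k)\le z_k(d_k)\le V_k(d_k)$. By monotonicity, $U_{k-1}\le V_{k-1}$ off $d_{k-1}$. Backward induction proves (a) and the upper bound in (b).

For the lower bound, define $Y_k(d_k)=V_k(d_k)-3\Delta$. Off the forbidden states let $Y_t=v$ and $Y_k=T_kY_{k+1}$. Then $Y_s(i)=(T_J^{3\Delta}v)(i)$. If $Y_s(i)\le V_s(i)-\Delta$, then $Y_s(i)\le z_s(i)$ and we are done.

Otherwise, for every k there is a state $j_k$ with $Y_k(j_k)>V_k(j_k)-\Delta$. Indeed, the inequality $Y_k\le V_k-\Delta e$ would propagate backward to time s. Necessarily $j_k\ne d_k$. Suppose $U_k\ge Y_k$ off $d_k$, as is true for k = t. Then

$$(Z_kU_k)(d_k)\ge z_k(d_k)-\Delta+Y_k(j_k)-z_k(j_k)\ge z_k(d_k)-2\Delta\ge Y_k(d_k).$$

Hence $U_{k-1}\ge Y_{k-1}$ off $d_{k-1}$. Backward induction gives $U_s(i)\ge Y_s(i)$. ∎

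The error from deleting a state is thus charged only when the trajectory strays, and Lemma 5 limits how often that occurs. To make the charge small we use intervals of small weight, called *windows*.

For a positive integer Q, an interval of weight at most Qω can be cut into at most Q windows of weight at most ω and at most Q single stages. To do so, take the longest initial run of weight at most ω, possibly empty, then one more stage, and repeat. Each completed pair has weight greater than ω.

## 3. Sufficiency of Bounded Forecast Budgets

### 3.1 Estimating the Optimal Value

**Definition:** The exponent γ is *attainable* in dimension n if there are a constant C and a randomized algorithm with the following property. For every system of dimension n, every g and every ε, the algorithm has load at most $C\epsilon^{-\gamma}$ and cost at most $C\epsilon^{-2-\gamma}$. With probability at least 3/4 it returns a vector within εW of $T_{0,N}g$.

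We use the following convention for randomized subroutines. Each algorithm below invokes them a number of times that is polynomial in the reciprocal of its accuracy. We repeat each invocation logarithmically often and take componentwise medians. Then, with probability at least 0.9, all invocations meet their tolerances, and we analyze the algorithm as if they do. The repetitions multiply load and cost by a logarithm. An algorithm is halted if it is about to exceed its stated load or cost, so those bounds hold even after a failure.

**Lemma 7:** Let $y_1,\ldots,y_q$ be numbers with known positive bounds $|y_j|\le\omega_j$. Suppose a request of accuracy η returns $y_j$ within $\eta\omega_j$. Put $M=\lceil\log_2(2/\epsilon)\rceil$. Then $\sum y_j$ can be found within $\epsilon\sum\omega_j$, with probability at least 0.9, by making requests of accuracy $2^{-h}$ on $O(M^34^{-h}\epsilon^{-2})$ distinct indices for each $h=1,\ldots,M$.

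**Proof:** Put $f(j)=y_j/\omega_j$ and $f_0=0$. Let $\mu_0$ be the distribution proportional to the $\omega_j$. For $h=1,\ldots,M$, draw $\lceil128M^34^{-h}\epsilon^{-2}\rceil$ independent indices from $\mu_{h-1}$, and let $\mu_h$ be their empirical distribution. Then obtain $f_h$ within $2^{-h}$ of f on the support of $\mu_h$.

Writing $\mu(f)$ for an expectation, we have

$$\mu_0(f)-\sum_{h=1}^M\mu_h(f_h-f_{h-1})=\sum_{h=1}^M(\mu_{h-1}-\mu_h)(f-f_{h-1})+\mu_M(f-f_M).$$

The last term is at most ε/2 in absolute value. The function $f-f_{h-1}$ is fixed before $\mu_h$ is drawn and is bounded by $2^{1-h}$. By Hoeffding's inequality, the h-th term on the right exceeds ε/(2M) in absolute value with probability at most $2\exp(-4M)$. These probabilities sum to less than 0.1. Multiply the sum on the left by $\sum\omega_j$ to obtain the estimate. ∎

**Lemma 8:** Suppose every positive exponent is attainable in dimension n − 1. In a system of dimension n, let I be persistent with center u and radius R. If $\mathrm{sp}(v-u)\le R$ and $0<\eta\le1$, then $T_Iv$ can be found within ηR, with probability at least 3/4, at load $\eta^{-o(1)}$ and cost $\eta^{-2-o(1)}$.

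**Proof:** Let $\bar t$ be the right end of I, and fix the forbidden states of Lemma 5. Put

$$D=8000,\qquad Q=2D^2,\qquad \omega_h=\frac{R}{Q^h},\qquad\Delta_h=\frac{\eta R}{4D^h}.$$

We define a routine for each level h ≥ 0. Its input is an interval $[s,t)\subseteq I$ of weight at most $\omega_h$ and a vector v with

$$\mathrm{sp}(v-T_{t,\bar t}\,u)\le2R-4\Delta_h.\tag{6}$$

Its output approximates $T_{k,t}v$ within $\Delta_h$ for *every* $s\le k\le t$. The level 0 routine, applied to I, proves the lemma.

If $\omega_h\le\Delta_h$, a sweep suffices. Otherwise cut [s,t) into at most Q windows of weight at most $\omega_{h+1}$ and at most Q single stages. Put $\delta=\Delta_h/(8Q)$. Process these pieces from right to left, updating a vector v′ that starts at v.

At a single stage k, replace v′ by the answer to the call $(k,v',\delta)$.

At a window J, first run the level h + 1 routine on J and v′. Subtracting $\Delta_{h+1}e$ from its output gives vectors $z_k$ satisfying (5) with $\Delta=2\Delta_{h+1}$. For each i, form the reduced system and estimate its value within δ, using the algorithm for dimension n − 1 with accuracy $\delta/\omega_h$. Insert these estimates in the maximum of Lemma 6(b) to obtain the new v′. It lies between

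$$T_J^{6\Delta_{h+1}}v'-\delta e\qquad\text{and}\qquad T_Jv'+\delta e.$$

Suppose all pieces to the right of a cut point k have been processed. Composing the upper bounds gives $v'\le T_{k,t}v+2Q\delta e$. The composition of the penalized operators is at least the penalized reward of a strategy optimal for $T_{k,t}v$. By Lemma 5,

$$v'\ge T_{k,t}v-(320\cdot6\Delta_{h+1}+2Q\delta)e .$$

Thus $\|v'-T_{k,t}v\|\le\Delta_h/2$. It follows that $\mathrm{sp}(v'-T_{k,\bar t}\,u)\le2R-3\Delta_h$, so the next recursive input satisfies (6) at level h + 1.

At cut points output v′. Inside a window use the output of the recursive routine, whose error is at most $\Delta_h/2+\Delta_{h+1}\le\Delta_h$. This proves correctness.

Since $\Delta_h/\omega_h=\eta(2D)^h/4$, there are $O(\log(2/\eta))$ levels. The intervals at one level are disjoint, so the load is $\eta^{-o(1)}$. Level h is invoked at most $Q^h$ times. Apart from recursion, each invocation costs at most $\eta^{-2-o(1)}(2D)^{-2h}$. Since $Q^h(2D)^{-2h}=2^{-h}$, the total cost is $\eta^{-2-o(1)}$. ∎

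**Theorem 9:** Every positive exponent is attainable in every dimension.

**Proof:** We use induction on n. If n = 1, then $T_{0,N}g=g+\sum_kT_k0$. A free call gives $T_k0$ within $w_k$. Apply Lemma 7 to the errors of these calls. The load is M + 1 and the cost is $O(M^4\epsilon^{-2})$.

Let n ≥ 2. Form blocks, and form sections with $K=\lceil1000/\epsilon\rceil$. Put $\omega_l=R_l+w(I_l)$, and let ω(S) be the sum of the $\omega_l$ over a section S. Then $\sum_l\omega_l\le310W$.

Suppose that for every section S, with right center c, and every $\eta\in[\epsilon/4000,1]$,

$$T_Sc\text{ can be found within }\eta\,\omega(S)\text{ at load }\Lambda\text{ and cost }\Lambda\eta^{-2}.\tag{7}$$

Use (7) for $S_0$ with η = ε/1000. Use Lemma 7, with accuracy ε/1000 and bounds $\omega(S_j)$, for the sum in (3). The total error is at most $(0.309+0.31+0.31)\epsilon W<\epsilon W$. The load is $\Lambda\epsilon^{-o(1)}$ and the cost is $\Lambda\epsilon^{-2-o(1)}$. It remains to establish (7) with a small Λ ≥ 1.

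Define

$$(\Gamma_lv)(i)=\max\Big\{v(i),\ u_l(i)-R_l+\max_j\,[v(j)-u_l(j)]\Big\}.$$

This is a Bellman operator. It satisfies $\mathrm{sp}(\Gamma_lv-u_l)\le R_l$ for all v, and it fixes v when $\mathrm{sp}(v-u_l)\le R_l$. Put $\hat T_l=T_{I_l}\Gamma_l$. By Lemma 3(a), applying the operators $\hat T_l$ of a section to c, from right to left, gives exactly $T_Sc$. Lemma 8, followed by one call to the first stage of the block, shows that for *every* v and $0<\zeta\le1$,

$$\hat T_lv\text{ can be found within }\zeta\omega_l\text{ at load }\zeta^{-o(1)}\text{ and cost }\zeta^{-2-o(1)}.\tag{8}$$

Using (8) with ζ = η on each block in turn gives (7) with $\Lambda=\epsilon^{-1-o(1)}$. In particular, the exponent 2 is attainable in dimension n.

Now suppose γ is attainable in dimension n, and fix a corresponding algorithm. We use it to improve (7). If $\eta\ge\sqrt\epsilon$, apply it directly to S with accuracy η. This gives $\Lambda=O(\epsilon^{-\gamma/2})$.

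If $\eta<\sqrt\epsilon$, put $\zeta=\eta/\sqrt\epsilon$. Regard the operators $\hat T_l$ of S, with weights $\zeta\omega_l$, as a new system with at most K stages. Apply the algorithm to this system with accuracy $\sqrt\epsilon$, answering its calls by (8). The error is at most ηω(S), as required.

The algorithm makes $O(\epsilon^{-\gamma/2})$ calls to each block, and hence $O(\epsilon^{-1-\gamma/2})$ free calls in all. Each is answered at true cost $\zeta^{-2}\epsilon^{-o(1)}$. A call of cost κ > 0 in the new system has tolerance $\zeta\omega_l/\sqrt\kappa$. These costs κ sum to $O(\epsilon^{-1-\gamma/2})$. In particular each is polynomially bounded in 1/ε, so such a call is answered at true cost $\kappa\zeta^{-2}\epsilon^{-o(1)}$. The true load is therefore $\epsilon^{-\gamma/2-o(1)}$, and the true cost is

$$\zeta^{-2}\epsilon^{-1-\gamma/2-o(1)}=\eta^{-2}\epsilon^{-\gamma/2-o(1)}.$$

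Thus (7) holds with $\Lambda=\epsilon^{-\gamma/2-o(1)}$, and every exponent greater than γ/2 is attainable. Finitely many repetitions reach any positive exponent. ∎

**Proof of Theorem 2:** Apply Theorem 9 with accuracy ε/2, and use medians to reduce the failure probability to ε/2. The true value lies between the nominal value and the nominal value plus We. Truncate the estimate to this range, so that its error never exceeds W. The expected error is at most εW. ∎

### 3.2 The Rolling Procedure

An estimate of the value does not by itself control the process, because errors can accumulate over an unbounded number of decisions. A second induction is needed.

**Theorem 10:** Every problem with n states has a rolling procedure with budget $\epsilon^{-2-o(1)}$ and loss at most εW.

**Proof:** If n = 1, forecast the current stage and take its best action. Let n ≥ 2 and assume the theorem for n − 1. After rescaling ε, it suffices to obtain loss $O(\epsilon\log(2/\epsilon))W$.

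Put $K=\lceil1/\epsilon\rceil$. Form blocks, sections and forbidden states from the nominal data. Cut each block $I_l$ into *pieces*: its first stage, at most K windows of weight at most $R_l/K$, and at most K further single stages. Put $T_J^-=T_J^{3w(J)}$ for a window and $T_J^-=T_J$ for a single stage. For a string A of consecutive pieces, let $T_A^-$ be the product of these operators.

*Step 1: the penalized values.* Let S be a section with right center c. Follow an optimal Markov strategy for S and c. By Lemma 3(a), its value vector at the right end of each block $I_l$ is within span $R_l$ of $u_l$. Lemma 5 therefore applies in each block, and

$$T_S^-c\ge T_Sc-960\,\epsilon\sum_{I_l\subseteq S}R_l\,e.\tag{9}$$

The vector $T_A^-v$ is itself the optimal value of a problem with n(n + 1) states. Augment the state by a mark that records either the state in which the current piece was entered, or the fact that the trajectory has already strayed in it. The expected penalties are known and become part of the nominal rewards. By Theorem 2, $T_A^-v$ can be estimated with expected error at most εw(A), using $\epsilon^{-2-o(1)}$ forecasts of stages in A.

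Say that a procedure for A and v has *shortfall* λ if, from each state i, its expected reward on A with terminal reward v is at least $(T_A^-v)(i)-\lambda$. No penalties are charged to the procedure.

*Step 2: one piece.* A single stage is forecast and played optimally, with shortfall 0.

Consider a window J = [s,t) entered in state i. Let $z_k$ be the nominal optimal values for the terminal reward v. Then (5) holds with Δ = w(J), and the nominal strategy earns at least $z_k$ from time k. The reduced system is a problem in the sense of Section 1, with n − 1 states and the same weights. Its rewards are original rewards plus known terms. By Theorem 2, obtain $\hat U$ with $E|\hat U-U_s(i)|\le\epsilon\Delta$.

If $\hat U\le z_s(i)$, follow the nominal strategy, earning at least $z_s(i)$.

Otherwise run the procedure for n − 1 states on the reduced problem, taking action a whenever it selects (a,j). If the real process enters a forbidden state, at time τ say, switch to the nominal strategy for the rest of J.

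Compare this with a fictitious run that continues in the reduced problem from j. The two runs agree until τ. From then on, including the payment for being moved, the fictitious run earns in conditional expectation at most

$$z_\tau(d_\tau)-z_\tau(j)-\Delta+U_\tau(j)\le z_\tau(d_\tau),$$

by Lemma 6(a). The real run earns at least $z_\tau(d_\tau)$. Its expected reward on J is therefore at least that of the fictitious run, which is at least $U_s(i)-\epsilon\Delta$.

In either case, given $\hat U$, the expected reward is at least

$$\max\{U_s(i),z_s(i)\}-|\hat U-U_s(i)|-\epsilon\Delta .$$

By Lemma 6(b), the shortfall is at most 2εw(J). The budget is $\epsilon^{-2-o(1)}$.

*Step 3: one section.* To play a string of several pieces with terminal reward v, split it into a first half A and a second half A′, counting pieces. Before starting, compute an estimate $\hat v$ of $T_{A'}^-v$ as in Step 1. Recursively play A with terminal reward $\hat v$, and then play A′ with terminal reward v.

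The shortfall is at most the sum of the two shortfalls plus

$$2E\|\hat v-T_{A'}^-v\|\le2\epsilon w(A').$$

A section has at most K(2K + 1) pieces, so the recursion has depth $M=O(\log(2/\epsilon))$. The shortfall for a section S is at most $2\epsilon(M+1)w(S)$.

All forecasts made for a string concern stages of that string. At any moment, forecasts of uncompleted stages therefore come only from the current piece and from the at most M strings of the recursion that contain it. The budget remains $\epsilon^{-2-o(1)}$.

*Step 4: the whole horizon.* Play the sections in order, using terminal reward $c_j$ for $S_j$. No forecast carries over from one section to the next. Let $\lambda_j$ be the loss in $S_j$ relative to $T_{S_j}c_j$. By (9), Step 3 and Lemma 3(c), $\sum\lambda_j=O(\epsilon\log(2/\epsilon))W$.

Let $X^{(j)}$ be the state in which $S_j$ is entered. The expected total reward from state i is at least

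$$(T_{S_0}c_0)(i)+\sum_{j\ge1}E\,(T_{S_j}c_j-c_{j-1})(X^{(j)})-\sum_j\lambda_j .$$

By (2) and (3), this is at least $(T_{0,N}g)(i)-618\epsilon W-\sum\lambda_j$. ∎

**Proof of Theorem 1:** By Theorem 10, a budget of $C\epsilon^{-2-\gamma}$ gives loss at most εW. Together with $L_n(F)\le1$, this yields $L_n(F)\le(C/F)^{1/(2+\gamma)}$, which implies the upper bound. The lower bound is Example 1 of the appendix. ∎

## 4. Extensions and Conclusions

We first return to the infinite horizon model of Hopp, Bean and Smith. It has n states, a discount factor α, and rewards bounded in absolute value by $\bar R$ before discounting. We assume that $\bar R$ and the transition probabilities are known.

**Corollary 11:** If 0 < α < 1, a procedure with budget F comes within $C(n,\gamma)F^{-1/2+\gamma}\bar R/(1-\alpha)$ of the optimal expected discounted reward. The constant does not depend on α or on the transition probabilities.

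**Proof:** Apply Theorem 1 with $w_k=2\bar R\alpha^k$, choosing N so that $\alpha^N\le F^{-1/2}$. ∎

Without discounting, an irrevocable choice may depend on the entire infinite tail, so average optimality requires some condition.

**Corollary 12:** Let α = 1. Suppose a sequence $G_k=o(k)$ is known with $\mathrm{sp}(T_{k,N}0)\le G_k$ for all N ≥ k. Let $F_k\ge1$ tend to infinity, however slowly. Then there is a procedure that holds at most $F_k$ forecasts of uncompleted stages in stage k, and whose expected reward in the first N stages is at least $T_{0,N}0-o(N)e$. In particular, it is average optimal.

**Proof:** Divide time into epochs, the epoch starting at t having length $\lceil\sqrt{(1+t)(1+G_t)}\,\rceil$. This length is o(t), and $G_t$ is a vanishing fraction of it. In that epoch apply Theorem 10 with zero terminal reward and budget $\min_{k\ge t}F_k$.

Whatever the state of entry, the expected reward falls below the best obtainable in the epoch from any state by at most $G_t$ plus a vanishing fraction of the epoch length. These differences sum to o(N). The last, incomplete epoch also contributes o(N). ∎

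The hypothesis holds with $G_k=2\bar R/(1-a_0)$ if all strategies satisfy the ergodicity condition $a_0<1$ of Hopp, Bean and Smith. It also allows relative values that grow almost linearly.

Forecasts need not be exact.

**Corollary 13:** Suppose there are at most $\bar a$ actions per state. Suppose each forecast of stage k returns an independent random table of rewards, lying in the known intervals and having the true rewards as its mean. Count repeated forecasts of a stage separately. Then Theorems 2 and 10 hold with $\epsilon^{-2-o(1)}\log(2\bar a)$ in place of $\epsilon^{-2-o(1)}$.

**Proof:** In every auxiliary problem above, each reward is one of the at most $n\bar a$ original rewards of its stage plus a known term. By Hoeffding's inequality, an average of $O((w_k/\delta)^2\log(2n\bar a/\epsilon))$ forecasts gives all of these within δ, except with probability bounded by any prescribed power of ε. This answers a call of tolerance $\delta<w_k$, so Theorem 2 follows from Theorem 9 as before.

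The only other use of forecasts in Theorem 10 is to play single stages. There, act optimally for such an average with $\delta=\epsilon w_k$. The additional expected loss is $O(\epsilon w_k)$. ∎

Forecast horizon theory obtains finite data requirements from diminishing influence. With finitely many states, the opposite case can be exploited too. Where influence diminishes, the value separates into a sum that can be sampled. Where it persists, optimal trajectories seldom move between the states it distinguishes, and a state can be deleted. Together these cases cover every problem and give the same exponent for all n ≥ 2.

The result concerns information. The procedure reads all the known data, and it must be able to forecast distant stages. Our constants grow very rapidly with n, so we do not propose it as a practical algorithm. When mixing is rapid, an ordinary rolling horizon has a much smaller loss. Example 3 shows that the budget must grow with n. The correct rate of growth remains open, as does the question whether the factor $F^{\gamma}$ in Theorem 1 can be removed.

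## APPENDIX

In Examples 1 through 3, the action in stage 0 selects a state, and the process remains there in stages 1 through N − 1. Stage 0 pays nothing. The nominal and terminal rewards are 0 and all weights are 1, so W = N. A procedure with budget F must select the state after at most F forecasts.

**Example 1 (the square root bound).** State 1 pays 1/2 in every stage and state 2 pays $\xi_k$. Any further states are copies of state 1. Put $\theta=1/(8\sqrt F)$. Choose a sign at random, and let the $\xi_k$ be independent Bernoulli variables with mean 1/2 ± θ.

The relative entropy between the two Bernoulli laws is at most $16\theta^2$. The relative entropy between the two laws of the observations is therefore at most $16\theta^2F=1/4$. By Pinsker's inequality their total variation distance is less than 1/2. So the state with the smaller mean is selected with probability at least 1/4.

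The stages that were forecast affect the total by at most F. The average loss, and hence the loss for some fixed rewards, is at least θ(N − 1)/4 − F. Dividing by N and letting N → ∞ gives $L_n(F)\ge1/(32\sqrt F)$.

**Example 2 (consecutive or nonrandom forecasts).** In the same problem, suppose the stages forecast before the first decision are chosen by a deterministic rule, as with a rolling horizon. Let $\xi_k=1/2$ in those stages. If state 2 is then selected with probability at least 1/2, let all other $\xi_k$ be 0. Otherwise let them be 1. The loss is at least (N − 1 − F)/4, and its ratio to W tends to 1/4.

**Example 3 (dependence on n).** One state, chosen uniformly, always pays 1. The others pay independent fair bits. The likelihood ratio of F forecasts, relative to the law under which all states pay fair bits, is at most $2^F$. The special state is therefore selected with probability at most $2^F/n$. If $n\ge2^{F+1}$, the loss is at least (N − 1)/4 − F. Hence $L_n(F)\ge1/4$.

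**Example 4 (unknown transitions).** Suppose instead that rewards are known and that a forecast reveals the transitions of a stage. Let N = 2M. Nothing is paid before stage M. From then on, states 1, 2 and 3 pay 1/2, 1 and 0. Stage 0 selects state 1 or state 2. Either all later transitions leave the state unchanged, or exactly one of the stages $1,\ldots,M-1$ sends state 2 to state 3.

If that stage is chosen uniformly, F forecasts find it with probability at most F/(M − 1). The wrong selection loses M/2. In one of the two cases the loss is therefore at least

$$\frac M4\Big(1-\frac F{M-1}\Big),$$

which is asymptotic to N/8. Knowledge of the transitions cannot simply be dropped from Theorem 1.
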